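# The Price of a Small Perturbation: A Sharp Smoothed Analysis of Online Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the online Lasso for sparse linear contextual bandits depends on the size of the perturbation. Adversarial contexts of norm at most $R$ receive Gaussian perturbations of standard deviation $\sigma_1$, and we write $\rho=R/\sigma_1$. For a bounded number of arms, the restricted eigenvalue condition holds after $O(k\log(ed/k)+\rho\sqrt k)$ rounds, where $k$ is the sparsity and $d$ the dimension. This exploration length is optimal up to a constant whenever it is below $d$. The previous bound for this algorithm was quadratic in $\rho$. For two arms and $\sqrt k\log(ed/k)\lesssim\rho\lesssim d/\sqrt k$, the best tuning has worst-case regret $\Theta(k^{1/4}\rho^{3/2}\sqrt T)$ at large horizons $T$. The lower bound covers every data-dependent tuning. The usual tuning has regret $\Theta(\rho^2\sqrt{kT\log d})$.

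## 1 Introduction

Linear contextual bandits model sequential decisions, such as recommendations, in which each option is described by a feature vector (Li et al., 2010). When few features matter, it is natural to fit a Lasso and choose the option that looks best. This requires the collected contexts to satisfy a condition such as the restricted eigenvalue (RE) condition (Bickel et al., 2009), which adversarial contexts can violate.

Liu et al. (2020) study this algorithm under the perturbed adversary of Kannan et al. (2018). They single out the *signal to perturbation ratio* $\rho^2=R^2/\sigma_1^2$ as the quantity that trades exploration against fidelity to the original contexts. However, a perturbation with no more energy than the context has $\rho^2\ge d$. Their exploration length then exceeds the dimension, and sparsity brings no benefit. We ask what fidelity really costs the online Lasso.

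In this paper, we show that one number, $N\asymp k\log(ed/k)+\rho\sqrt k$, governs both exploration and regret. For a bounded number of arms, $\rho\ge1$ and reward noise level $\sigma$, the bounds compare as follows.

| | Exploration length | Leading regret term |
|---|---|---|
| Liu et al. (2020) | $k\log d+\rho^2\log T$ | $\sigma\rho^2\sqrt{kT\log d}$ |
| This paper | $N$ | $\sigma\rho\sqrt{NT}$ |

We prove matching lower bounds for the exploration length, and for the regret when $\rho\sqrt k$ dominates $N$. At $\rho^2=d$, the exploration length is $\Theta(\sqrt{kd})$.

Our results relate to the closest earlier work in three ways.

(1) Sivakumar et al. (2020) analyze a preconditioned, constrained estimator. They state a regret bound linear in $\rho$ and a warm start independent of $\rho$. We show that no tuning of the plain Lasso attains that regret. We also show that the time needed for the RE condition must depend on $\rho$, with or without their preconditioner.

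(2) Aigner-Horev et al. (2025) prove the null space property for a fixed matrix plus a random, possibly heavy-tailed, perturbation. For rows of norm $R$, their condition requires order $\rho^2k\log d$ rows in the worst case. Kelner et al. (2023) show that the Lasso tolerates a few large covariance eigenvalues. For i.i.d. Gaussian contexts, optimizing their bound gives $N$ up to logarithms. Our bound has no extra logarithm and allows adaptive contexts and greedy selection.

(3) For fixed designs, van de Geer and Lederer (2013) use entropy bounds to justify small regularization parameters, and Pathak and Ma (2024) show that the Lasso can be suboptimal under every tuning. Under our energy constraint, the diagonal designs of Pathak and Ma give a squared error proportional to $(k\rho)^{2/3}$. Our adaptive construction reaches the sharp value $\rho\sqrt k$ and turns the error into regret.

## 2 Model and Methodology

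There are $m$ arms and an unknown $\theta^*\in\mathbb R^d$ with support $S$, where $|S|\le k$. At round $t$ the learner sees contexts $x_1^t,\dots,x_m^t$ and chooses an arm $a_t$. With $x^t=x^t_{a_t}$, it receives $\langle x^t,\theta^*\rangle+\eta^t$, where $\eta^t\sim\mathcal N(0,\sigma^2)$ is fresh noise and $\sigma>0$. The regret is
$$\mathcal R(T)=\sum_{t=1}^T\max_{i\in[m]}\langle x_i^t-x^t,\theta^*\rangle .$$

**Definition 1 (Perturbed Adversary; Kannan et al., 2018).** Knowing $\theta^*$ and the history, the adversary chooses vectors $\mu_1^t,\dots,\mu_m^t$ of norm at most $R$. The learner sees $x_i^t=\mu_i^t+e_i^t$, where the $e_i^t\sim\mathcal N(0,\sigma_1^2I)$ are fresh and independent.

After round $t$, let $X\in\mathbb R^{t\times d}$ have the chosen contexts as its *rows*. Let $Y$ and $\eta$ be the reward and noise vectors.

> **Algorithm 1 (Online Lasso; Liu et al., 2020).** Set $\theta^1=0$. At round $t$, choose $a_t\in\arg\max_i\langle x_i^t,\theta^t\rangle$, observe the reward, and compute
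> $$\theta^{t+1}\in\arg\min_\theta\ \|Y-X\theta\|^2+\lambda^t\|\theta\|_1,\qquad\lambda^t>0.$$

The history before round $t$ includes $\theta^t$. If $\theta^t=0$, the arm is chosen by any rule, possibly random, that ignores the current contexts.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf 1_j$ for a basis vector, and $\mathbf 1_A$ for the indicator of a set. The letters $c,C$ denote positive universal constants, and $C$ is sufficiently large when it appears in a hypothesis. Put
$$\Lambda=\log(4m),\qquad \bar R=R+2\sigma_1\sqrt\Lambda,\qquad N=k\Lambda\log(ed/k)+\rho\sqrt{k\Lambda},$$
and $\mathcal C(S;a)=\{\Delta:\|\Delta_{S^c}\|_1\le a\|\Delta_S\|_1\}$. All proofs are in the appendix.

### 2.1 Diversity of the Chosen Context

The chosen perturbation is not Gaussian, because it influences the choice. Conditioning on the other arms, as in Kannan et al. (2018), shows that enough randomness remains.

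**Lemma 1.** *There are σ-fields $\mathcal G_t$, lying between the histories before and after round $t$, and a decomposition $x^t=z^t+\sigma_1\varepsilon^t$ with the following properties.*

*(a) The vector $z^t$ and a number $b_t\ge0$ are $\mathcal G_t$-measurable, $\|z^t\|\le R+\sigma_1b_t$, and $\Pr(\sum_{i\le t}b_i^2>4\Lambda t)\le e^{-t}$.*

*(b) For each unit vector $v$, given $\mathcal G_t$, the variable $\langle\varepsilon^t,v\rangle$ has density at most $\sqrt2(1+b_t)$, and $\mathbb E[e^{\langle\varepsilon^t,v\rangle^2/4}\mid\mathcal G_t]\le4$.*

### 2.2 Exploration Length

The adversary has limited energy, so it can make only a few columns of $X$ large. It may, however, choose these columns as the game proceeds. The next lemma handles this at a cost independent of $d$ and $t$.

**Lemma 2.** *Fix $F>0$ and $s\ge1$. There is a countable family of maps $f^\omega:\mathbb R^{t\times d}\to\mathbb R^t$, with positive weights satisfying $\sum_\omega p(\omega)\le1$, such that $f_i^\omega(Z)$ depends only on the first $i$ rows of $Z$. Moreover, whenever $\|Z\|_F\le F$ and $\|\Delta\|_1\le1$, there is a finitely supported distribution on $\omega$ whose expectation $\mathsf E$ satisfies*
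$$\mathsf E f^\omega(Z)=Z\Delta,\qquad \mathsf E\|f^\omega(Z)-Z\Delta\|^2\le \frac{CF^2}{s^2},\qquad \mathsf E\log\frac1{p(\omega)}\le Cs .$$

This is a sequential analogue, in the sense of Rakhlin et al. (2015), of the entropy bound of Ball and Pajor (1990). Its proof applies Maurey's sampling argument (Pisier, 1981) at every scale. Averaging a description length over such a sample follows Barron et al. (2008).

**Theorem 1.** *If $t\ge CN$, then with probability at least $1-3e^{-t}$,*
$$\|X\Delta\|^2\ge\frac{c\,\sigma_1^2t}{\Lambda}\|\Delta\|^2\qquad\text{for all }|S|\le k\text{ and all }\Delta\in\mathcal C(S;3).$$

The term $\rho\sqrt k$ is necessary even for an adversary that fixes its contexts in advance.

**Theorem 2.** *Let $m\le2$, $|S|=k$, $\rho\ge C\sqrt k$ and $n=\min\{\lfloor c\rho\sqrt k\rfloor,d-k\}$. For some deterministic sequence of unperturbed contexts, with probability at least $1-e^{-n}$, the following hold for all $t\le n$.*

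*(a) The null space of $X$ contains a vector $\Delta\in\mathcal C(S;1/2)$ equal to $1$ on $S$.*

*(b) For every $Y$ and every $\lambda>0$, each Lasso solution vanishes on at least three quarters of $S$.*

Preconditioning on the left cannot remove the null vector in (a).

To compare the two theorems, let $m\le2$ and $2\le k\le d/2$. A matrix whose null space meets every cone $\mathcal C(S;3)$ only at zero recovers all $k$-sparse vectors by $\ell_1$ minimization. It therefore has at least $ck\log(ed/k)$ rows (Foucart and Rauhut, 2013, Theorem 10.11, together with the trivial bound $t\ge k$). This also covers the case $\rho<C\sqrt k$. At $t=d$, the null space is almost surely trivial. Hence the worst-case time at which the restricted eigenvalue becomes positive is
$$\Theta\big(\min\{d,\ k\log(ed/k)+\rho\sqrt k\}\big).$$

In particular, enlarging the perturbation stops improving this order at $\sigma_1\asymp R/(\sqrt k\log(ed/k))$. Below that level, the exploration length grows as $1/\sigma_1$ until it reaches $d$.

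## 3 Regret Analysis

The usual choice $\lambda^t\asymp\sigma R\sqrt{t\log d}$ dominates the noise in every column. Since few columns are large, a smaller value suffices. Define
$$\lambda_*=C\sigma\sigma_1\sqrt{N/(k\Lambda)} .$$

**Lemma 3.** *Let $\lambda^t\ge\lambda_*\sqrt t$ be deterministic, let $\kappa\ge1$, and let $t\ge C\kappa^2N$. With probability at least $1-4e^{-\kappa^2N}$,*
$$\|\theta^{t+1}-\theta^*\|\le C\kappa\,\frac{\Lambda\sqrt k\,\lambda^t}{\sigma_1^2t}.$$

**Theorem 3.** *If $\lambda^t=\lambda_0\sqrt t$ with $\lambda_0\ge\lambda_*$, then*
$$\mathbb E\mathcal R(T)\le C\bar R\Big(N\|\theta^*\|+\frac{\Lambda\lambda_0}{\sigma_1^2}\sqrt{kT}\Big).$$
*For $\lambda_0=\lambda_*$, this is at most $C\bar R\big(N\|\theta^*\|+(\sigma/\sigma_1)\sqrt{\Lambda NT}\big)$.*

Both terms are necessary when $\rho\sqrt k$ dominates $N$. In the next theorem, a *tuning rule* may choose $\lambda^t$ using the data, independent randomness, and even $\theta^*$.

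**Theorem 4.** *Let $m=2$, $k\ge2$ and $L=\log(e+d/T)$. Suppose that $\rho\ge C\max\{\sqrt k,L\}$, $d\ge3\rho\sqrt k$ and $T\ge\rho^2$. Fix any tuning rule.*

*(a) For every $\alpha>0$, some instance with $\|\theta^*\|=\alpha$ has $\mathbb E\mathcal R(T)\ge cR\alpha\rho\sqrt k$.*

*(b) Let $\underline\lambda\ge0$ be a deterministic lower bound on $\lambda^t$ for $T/4\le t\le T$, and put $V=\max\{\sigma\sigma_1k^{1/4}\sqrt{\rho T},\ \underline\lambda\sqrt k\}$. Some instance with $\|\theta^*\|=cV/(\sigma_1^2T)$ has*
$$\mathbb E\mathcal R(T)\ge\frac{cRV}{\sigma_1^2\sqrt L}\ge c\,\sigma k^{1/4}\rho^{3/2}\sqrt{T/L}.$$

For (b), the adversary observes the reward noise on about $\rho\sqrt k$ coordinates and steers it into one irrelevant coordinate. Any penalty that suppresses this coordinate also suppresses the signal. Concentrating observed noise in one direction is the mechanism behind the least squares lower bound of Lattimore (2023).

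Since $L$ is bounded for $T\ge d$, Theorems 3 and 4 give the following.

**Corollary 1.** *Let $m=2$, $k\ge2$ and $C\sqrt k\log(ed/k)\le\rho\le d/(3\sqrt k)$. For all sufficiently large $T$, the worst-case expected regret over adversaries and $k$-sparse $\theta^*$ with $\|\theta^*\|\le1$ is*

- *$\Theta(\sigma k^{1/4}\rho^{3/2}\sqrt T)$ under the best tuning rule, attained by $\lambda^t=\lambda_*\sqrt t$;*
- *$\Theta(\sigma\rho^2\sqrt{kT\log d})$ under the rule $\lambda^t=2\sigma R\sqrt{2t\log(2d)}$ of Liu et al. (2020).*

*The implied constants are universal.*

## 4 Conclusion

In the range of Corollary 1, a small perturbation costs the online Lasso a factor $\rho$ in exploration length and a factor $\rho^{3/2}$ in regret, and neither exponent can be improved. We have not shown that the logarithmic dependence on $m$ is sharp, and Theorem 4(b) loses a factor $\sqrt L$ when $d\gg T$. The regret lower bounds use adaptivity, so the exponent against an oblivious adversary remains open.

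## References

- E. Aigner-Horev, D. Hefetz, M. Trushkin. Smoothed analysis in compressed sensing. arXiv:2505.05188, 2025.
- K. Ball, A. Pajor. The entropy of convex bodies with "few" extreme points. *LMS Lecture Note Series* 158, 1990.
- A. Barron, C. Huang, J. Li, X. Luo. The MDL principle, penalized likelihoods, and statistical risk. *Festschrift for Jorma Rissanen*, 2008.
- P. Bickel, Y. Ritov, A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 2009.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.
- J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Feature adaptation for sparse linear regression. arXiv:2305.16892, 2023.
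- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
- L. Li, W. Chu, J. Langford, R. Schapire. A contextual-bandit approach to personalized news article recommendation. *WWW*, 2010.
- Z. Liu, H. Wang, B. Waggoner, Y. Liu, L. Chen. A smoothed analysis of online Lasso for the sparse linear contextual bandit problem. arXiv:2007.08561, 2020.
- R. Pathak, C. Ma. On the design-dependent suboptimality of the Lasso. arXiv:2402.00382, 2024.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.
- V. Sivakumar, Z. S. Wu, A. Banerjee. Structured linear contextual bandits: a sharp and geometric smoothed analysis. arXiv:2002.11332, 2020.
- R. J. Tibshirani. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 2013.
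- S. van de Geer, J. Lederer. The Lasso, correlated design, and improved oracle inequalities. *IMS Collections* 9, 2013.

## Appendix

**Fact 1 (Davidson and Szarek, 2001).** A $t\times r$ standard Gaussian matrix has norm greater than $\sqrt t+\sqrt r+x$ with probability at most $e^{-x^2/2}$.

Let $G$ have the chosen perturbations as its rows. Each row is one of $m$ Gaussian vectors, so its conditional density is at most $m$ times the Gaussian density. Thus Fact 1 applies to any fixed set of columns of $G/\sigma_1$, with the probability multiplied by $m^t$. For the same reason, $X$ has a joint density.

**Fact 2 (Tibshirani, 2013).** A Lasso solution $\hat\theta$ satisfies $2X^\top(Y-X\hat\theta)=\lambda\zeta$, where $\|\zeta\|_\infty\le1$ and $\zeta_j=\operatorname{sign}\hat\theta_j$ whenever $\hat\theta_j\ne0$. If $X$ has a joint density, then almost surely, for all $Y$ and $\lambda>0$, the solution is unique and has at most $t$ nonzero entries.

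**Lemma 4.** *For an integer $n\ge1$ and a real $q>0$, there is a probability distribution $p_{n,q}$ on $\mathbb Z^n$ with the following property. Each $w\in\mathbb R^n$ with $\|w\|_1\le1$ has a finitely supported random rounding $\omega\in\mathbb Z^n$, with independent coordinates, such that $\mathsf E\omega/q=w$, $\operatorname{Var}(\omega_j/q)\le|w_j|/q$, and*
$$\mathsf E\log\frac1{p_{n,q}(\omega)}\le h(n,q):=n\log\Big(1+\frac{2q}n\Big)+q\log\Big(1+\frac nq\Big).$$
*Moreover, $h(n,q)\le C\min\{n^{3/4}q^{1/4},\,n^{1/4}q^{3/4}\}$.*

*Proof.* Take $p_{n,q}(\omega)=\prod_j\frac n{n+2q}\big(\frac q{n+q}\big)^{|\omega_j|}$. Round each $qw_j$ without bias to an adjacent integer. Then $\operatorname{Var}\omega_j\le q|w_j|$ and $\mathsf E\|\omega\|_1\le q$, which gives the first claims. The last follows from $\log(1+x)\le x^a/a$ with $a\in\{1/4,3/4\}$. ∎

### Proof of Lemma 1

Condition on the history and the unperturbed contexts, and drop the index $t$. If $m=1$ or $\theta=0$, the chosen arm $a$ is independent of the perturbations. Reveal $a$, and take $z=\mu_a$ and $b=0$.

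Otherwise let $u=\theta/\|\theta\|$ and $\xi_i=\langle e_i,u\rangle/\sigma_1$. Form $\mathcal G$ by also revealing $a$ and $(\xi_i)_{i\ne a}$. Given $\mathcal G$, the variable $\xi_a$ is a standard normal conditioned to exceed
$$\tau=\max_{i\ne a}\big(\xi_i+\langle\mu_i-\mu_a,u\rangle/\sigma_1\big).$$
The component of $e_a$ orthogonal to $u$ remains an independent Gaussian. Set $b=\max\{\tau,0\}$, $z=\mu_a+\sigma_1bu$ and $\psi=\xi_a-b$.

Since $b\le\max_i|\xi_i|$, the expectation of $e^{b^2/4}$ given the history is at most $\sqrt2m$. Markov's inequality bounds the probability in (a) by $(\sqrt2m)^t(4m)^{-t}\le e^{-t}$.

Let $\phi,\Phi$ be the standard normal density and distribution function. If $\tau\le0$, the density of $\psi$ is at most $2\phi$. If $\tau>0$, it is proportional to $e^{-\tau x}\phi(x)$ on $x\ge0$. In that case $\psi$ is stochastically smaller than a half-normal variable, and its density is at most $\phi(\tau)/(1-\Phi(\tau))\le1+\tau$. In both cases the density is at most $1+b$, and $\mathbb E[e^{\psi^2/4}\mid\mathcal G]\le2\sqrt2$.

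Finally, $\langle\varepsilon,v\rangle=v_1\psi+v_2g$, where $v_1^2+v_2^2=1$ and $g$ is an independent standard normal. One coefficient has absolute value at least $1/\sqrt2$, which gives the density bound. The inequality $\langle\varepsilon,v\rangle^2\le\psi^2+g^2$ gives the moment bound. ∎

### Proof of Lemma 2

Give the entry $(i,j)$ *level* $\ell\ge0$ if
$$2^{-\ell-1}F^2<\sum_{r\le i}Z_{rj}^2\le2^{-\ell}F^2 .$$
Let $Z^{(\ell)}$ retain only the entries of level $\ell$. Each of its columns has squared norm at most $2^{-\ell}F^2$. If $\|Z\|_F\le F$, then $Z=\sum_\ell Z^{(\ell)}$, and $Z^{(\ell)}$ has at most $n_\ell=2^{\ell+1}$ nonzero columns.

List these columns in order of their first nonzero entry, breaking ties by index. Pad with zero columns, or truncate, to obtain $\tilde Z^{(\ell)}\in\mathbb R^{t\times n_\ell}$. A column that has not appeared by row $i$ is zero in that row. Hence row $i$ of $\tilde Z^{(\ell)}$ depends only on the first $i$ rows of $Z$.

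Put $y_\ell=2^\ell/s$ and $q_\ell=s\max\{y_\ell^{-2},y_\ell^{-1/2}\}$. For sequences $\omega=(\omega_\ell)$ with $\omega_\ell\in\mathbb Z^{n_\ell}$ and finitely many nonzero terms, define
$$f^\omega(Z)=\sum_\ell\tilde Z^{(\ell)}\omega_\ell/q_\ell,\qquad p(\omega)=\prod_\ell p_{n_\ell,q_\ell}(\omega_\ell).$$
The weights sum to at most one. They are positive because $\sum_\ell q_\ell<\infty$.

Given $Z$ and $\Delta$, apply Lemma 4 independently at each level to the coordinates of $\Delta$ in that level's list, padded with zeros. Only finitely many lists are nonempty. The mean of $f^\omega(Z)$ is $Z\Delta$, and
$$\mathsf E\|f^\omega(Z)-Z\Delta\|^2\le\sum_\ell\frac{2^{-\ell}F^2}{q_\ell}=\frac{F^2}{s^2}\sum_\ell\min\{y_\ell,y_\ell^{-1/2}\}\le\frac{CF^2}{s^2},$$
$$\mathsf E\log\frac1{p(\omega)}\le\sum_\ell h(n_\ell,q_\ell)\le Cs\sum_\ell\min\{y_\ell^{1/4},y_\ell^{-1/8}\}\le Cs.\qquad∎$$

### Proof of Theorem 1

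We prove a slightly stronger statement, which is needed for Lemma 3. Let $\kappa\ge1$, $K=16k\kappa^2$ and $t\ge C\kappa^2N$. Put $C_1=72\pi e^{10}$ and $\gamma=\sigma_1^2t/(C_1\Lambda)$. We claim that, with probability at least $1-3e^{-t}$,
$$\|X\Delta\|^2\ge\gamma\|\Delta\|^2\quad\text{whenever }\|\Delta\|_1\le\sqrt K\|\Delta\|.\tag{1}$$
The case $\kappa=1$ gives the theorem.

*Rounding.* Write $X=Z+E$, with rows $z^i$ and $\sigma_1\varepsilon^i$. Let $\mathcal E$ be the event that $\sum_{i\le t}b_i^2\le4\Lambda t$ and that every column of $E$ has squared norm at most $14\sigma_1^2t$. By Lemma 1 and $t\ge\log d$,
$$\Pr(\mathcal E^c)\le e^{-t}+d\,4^te^{-7t/2}\le2e^{-t}.$$
On $\mathcal E$ we have $\|Z\|_F\le\bar R\sqrt t$.

Let $q=C'K\Lambda$ for a large universal constant $C'$. Use Lemma 2 with $F=\bar R\sqrt t$ and $s=\bar R\sqrt q/\sigma_1$. For $\iota=(\omega,\omega')$ with $\omega'\in\mathbb Z^d$, put
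$$v^\iota=\omega'/q,\qquad g^\iota=f^\omega(Z)+Ev^\iota,\qquad p(\iota)=p(\omega)p_{d,q}(\omega').$$
On $\mathcal E$, round any $\Delta$ with $\|\Delta\|_1\le1$ independently by Lemmas 2 and 4. This gives
$$\mathsf Eg^\iota=X\Delta,\qquad \mathsf E\|g^\iota\|^2\le\|X\Delta\|^2+\frac\gamma{4K},\qquad \mathsf E\log\frac1{p(\iota)}\le C\kappa^2N.\tag{2}$$
Indeed, the variance is at most $Ct\bar R^2/s^2+14\sigma_1^2t/q\le C\sigma_1^2t/q$. The expected logarithm is at most $Cs+2q+q\log(1+d/q)$. We also have $\mathsf E\|v^\iota-\Delta\|^2\le1/q\le1/(8K)$.

*A simultaneous lower bound.* Call $\iota$ *good* if $\|v^\iota\|\ge1/(2\sqrt K)$. Since $f_i^\omega(Z)$ is $\mathcal G_i$-measurable, the conditional density of $g_i^\iota$ is then at most $2\sqrt{2K}(1+b_i)/\sigma_1$. With $\beta=Kt/\gamma$, integration gives
$$\mathbb E\big[e^{-\beta(g_i^\iota)^2}\mid\mathcal G_i\big]\le\nu_i:=\frac{1+b_i}{3e^5\sqrt\Lambda}.$$
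Thus $e^{-\beta\|g^\iota\|^2}/\prod_i\nu_i$ has expectation at most one. On $\mathcal E$, the AM–GM inequality gives $\prod_i\nu_i\le e^{-5t}$. Apply Markov's inequality to the $p$-weighted sum over good indices. Outside a further event of probability $e^{-t}$,
$$\beta\|g^\iota\|^2+\log\frac1{p(\iota)}\ge4t\qquad\text{for every good }\iota.\tag{3}$$

*Averaging.* Scale a nonzero vector in (1) so that $\|\Delta\|=K^{-1/2}$, and hence $\|\Delta\|_1\le1$. Its rounding is good with probability at least $1/2$. The left side of (3) is nonnegative for every $\iota$, so (2) yields
$$\beta\|X\Delta\|^2+t/4+C\kappa^2N\ge2t.$$
Therefore $\|X\Delta\|^2\ge t/\beta=\gamma\|\Delta\|^2$. ∎

### Proof of Theorem 2

We start with a deterministic observation. Let $A$ and $J$ be disjoint sets of columns with $|J|=t$. Suppose that $X_J$ is invertible and
$$\sqrt t\,\|X_J^{-1}X_A\|\le\sqrt{|A|}/2.\tag{4}$$
The vector equal to $1$ on $A$, to $-X_J^{-1}X\mathbf 1_A$ on $J$, and to zero elsewhere lies in the null space. Its $\ell_1$ norm on $J$ is at most $|A|/2$. Also, Fact 2 gives $\zeta_A=(X_J^{-1}X_A)^\top\zeta_J$, so $\|\zeta_A\|^2\le|A|/4$. Each Lasso solution therefore has at most $|A|/4$ nonzero entries in $A$.

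Choose distinct $j_1,\dots,j_n\notin S$. At round $t$, give every arm the context $\frac R2\mathbf 1_{j_t}$. Let $E$ be the deviation of the first $n$ chosen contexts from these vectors, restricted to the columns $S\cup\{j_1,\dots,j_n\}$. Fact 1 with $x=2\sqrt n$ gives $\|E\|\le4\sigma_1\sqrt{n+k}$ with probability at least $1-e^{-n}$. We use only the weaker bound
$$\|E\|\le6\sigma_1\sqrt{n+k}.\tag{5}$$

Since $n+k\le2\rho\sqrt k\le2\rho^2/C$, we have $\|E\|\le R/4$. For $t\le n$ and $J=\{j_1,\dots,j_t\}$, it follows that $\|X_J^{-1}\|\le4/R$. Hence, for $A\subseteq S$ and small enough $c$,
$$\sqrt t\,\|X_J^{-1}X_A\|\le24\sqrt{n(n+k)}/\rho\le24\sqrt{2ck}\le\sqrt k/4 .$$
This proves (4) whenever $|A|\ge k/4$. Take $A=S$. ∎

### Proof of Lemma 3

Keep the notation and events from the proof of Theorem 1. Write $\lambda=\lambda^t$, $D=8\sqrt k\lambda/\gamma$ and $B=\sqrt K\kappa D$.

Each $g_i^\iota$ is determined before $\eta^i$ is drawn. Therefore
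$$\exp\Big(\frac{B\langle\eta,g^\iota\rangle}{2\sigma^2}-\frac{B^2\|g^\iota\|^2}{8\sigma^2}\Big)$$
has expectation one. Outside an event of probability $e^{-\kappa^2N}$, every $\iota$ thus satisfies
$$2B\langle\eta,g^\iota\rangle\le\tfrac12B^2\|g^\iota\|^2+4\sigma^2\big(\log(1/p(\iota))+\kappa^2N\big).$$
Average over the rounding of $\Delta/B$ and use (2). For all $\|\Delta\|_1\le B$,
$$2\langle\eta,X\Delta\rangle\le\tfrac12\|X\Delta\|^2+\tfrac18\gamma\kappa^2D^2+C\sigma^2\kappa^2N<\tfrac12\|X\Delta\|^2+\tfrac14\gamma\kappa^2D^2.\tag{6}$$
The last step holds because $\lambda\ge\lambda_*\sqrt t$ and the constant in $\lambda_*$ is large.

Suppose that $\|\theta^{t+1}-\theta^*\|>\kappa D$. Shrink this error to a vector $\Delta$ with $\max\{\|\Delta\|/(\kappa D),\|\Delta\|_1/B\}=1$. By convexity, the Lasso objective at $\theta^*+\Delta$ is at most its value at $\theta^*$. Hence
$$\|X\Delta\|^2+\lambda\|\Delta\|_1\le2\langle\eta,X\Delta\rangle+2\lambda\|\Delta_S\|_1.$$
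Since $2\lambda\|\Delta_S\|_1\le2\lambda\sqrt k\kappa D=\gamma\kappa D^2/4$, inequality (6) gives
$$\tfrac12\|X\Delta\|^2+\lambda\|\Delta\|_1<\tfrac12\gamma\kappa^2D^2.$$
If $\|\Delta\|_1=B$, the second term on the left equals the right side. Otherwise $\|\Delta\|=\kappa D$, and (1) shows that the first term is at least the right side. Both cases are impossible, so the error is at most $\kappa D$. The failure probability is at most $3e^{-t}+e^{-\kappa^2N}$. ∎

### Proof of Theorem 3

For a vector $y$ determined before round $t+1$, the conditional expectation of $\max_i|\langle x_i^{t+1},y\rangle|$ is at most
$$\big(R+\sigma_1\sqrt{2\log(2m)}\big)\|y\|\le\bar R\|y\|.$$
The regret of that round is at most twice this maximum for $y=\theta^*$. By the greedy choice, the same holds for $y=\theta^{t+1}-\theta^*$. Its expectation is therefore at most $2\bar R\,\mathbb E\delta_t$, where $\delta_t=\min\{\|\theta^*\|,\|\theta^{t+1}-\theta^*\|\}$.

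For $t<CN$, use $\delta_t\le\|\theta^*\|$. For larger $t$, integrate Lemma 3 over $1\le\kappa\le\sqrt{t/(CN)}$ to obtain
$$\mathbb E\delta_t\le\frac{C\Lambda\sqrt k\lambda_0}{\sigma_1^2\sqrt t}+4\|\theta^*\|e^{-t/C}.$$
Summing over $t$ proves the theorem. ∎

### Proof of Theorem 4

**Turning error into regret.** Let $0<\epsilon\le1/6$, and set
$$A=[k-1],\qquad v=\frac{\mathbf 1_A}{\sqrt{k-1}},\qquad u^*=\sqrt{1-\epsilon^2}\,v+\epsilon\mathbf 1_k,\qquad\theta^*=\alpha u^*.$$
We will take $\epsilon\ge c/\sqrt L$. Since $\rho\ge CL$, we may assume that $\rho\epsilon\ge\max\{32,12\sqrt{\log\rho}\}$.

Write $u^t=\theta^t/\|\theta^t\|$, with $u^t=0$ if $\theta^t=0$. Call round $t$ *aligned* if $\|u^t-u^*\|<\epsilon$. In an aligned round, $\|u^t-v\|<3\epsilon\le1/2$, so $\theta^t$ is positive on more than three quarters of $A$.

Define the *test pair* of unperturbed contexts as follows.

- If the round is aligned, use $0$ and $0$.
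- If $\theta^t=0$, use $\pm\frac R2\mathbf 1_k$ in uniformly random order.
- Otherwise use $0$ and $\mu=\frac R2(u^*-u^t)/\|u^*-u^t\|$.

In the second case, the conditional expected regret is at least $\alpha R\epsilon/2$. In the third, $\langle\mu,u^*\rangle=-\langle\mu,u^t\rangle\ge R\epsilon/4$, so
$$\Pr(\mu\text{ is chosen}\mid\text{history})\le e^{-\rho^2\epsilon^2/64}\le\rho^{-2}.\tag{7}$$
Comparison with the arm $\mu$ then gives conditional expected regret at least $\alpha(R\epsilon/8-\sqrt2\sigma_1)$. Thus a test pair costs at least $\alpha R\epsilon/16$ in every unaligned round. Adding a common vector to both contexts changes neither the choice nor the regret.

**Part (a).** Take $\epsilon=1/6$ and $S=[k]$, with $n$ and $j_t$ as in the proof of Theorem 2. At each round $t\le n$, offer the test pair plus $\frac R2\mathbf 1_{j_t}$.

On the columns $A\cup\{j_1,\dots,j_n\}$, the test pairs contribute only when $\mu$ is chosen. By (7), this contribution has expected squared Frobenius norm at most $n\sigma_1^2$. So (5) holds on these columns with probability at least $1/2$. On that event, (4) shows that none of the first $n$ rounds is aligned. The expected regret is at least $n\alpha R/192$.

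**Part (b): construction.** Put $s=\lceil\rho\sqrt k\rceil$, $n=\lfloor T/(4s)\rfloor$ and $T_0=2sn$. The hypotheses give $T/4\le T_0\le T/2$ and $k+s+1\le\min\{d,T\}$. Outside $[k]$, choose a set $J$ of $s$ coordinates and one further coordinate $o$. The adversary plays three stages.

1. For each $j\in J$, it plays $n$ rounds with nominal context $\frac R2\mathbf 1_j$. Let $W_j$ be the sum of the reward noises in these rounds, which it can compute, and let $\chi_j=\operatorname{sign}W_j$.
2. For each $j\in J$, it plays $n$ rounds with nominal context $\frac R2\mathbf 1_j-\sigma_1\chi_j\mathbf 1_o$. Let $W_j'$ be the corresponding noise sum.
3. In all remaining rounds, it offers the test pair.

In the first two stages, both arms receive the nominal context minus $\sigma_1u^t/\sqrt\pi$. These vectors have norm at most $R$. The shift cancels the selection bias, because the maximum of two independent standard normals has mean $1/\sqrt\pi$ and variance below one.

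Fix $t$ with $T_0\le t<T$, and write $X=M+E$. In the first two stages, the rows of $M$ are the nominal contexts. In the third, they are the chosen vector $\pm\frac R2\mathbf 1_k$ if the estimate is zero, and zero otherwise. This decomposition has two properties.

- By (7), $E=G+Q$ with $\mathbb E\|Q\|_F^2\le H$, where $H:=\sigma_1^2T$.
- Given the past and a nonzero row of $M$, the corresponding row of $E$ has mean zero and covariance at most $\sigma_1^2I$.

For a fixed unit vector $y$, the first property gives $\mathbb E\|Ey\|^2\le6H$. Orthogonality of martingale differences and $T\ge\rho^2$ then give
$$\mathbb E\langle Ey,\eta\rangle^2\le6\sigma^2H,\qquad \mathbb E\|M^\top Ey\|^2\le R^2H\le H^2.\tag{8}$$

Define $w=\mathbf 1_o+\rho^{-1}\sum_{j\in J}\chi_j\mathbf 1_j$. Then $\|w\|^2\le2$ and $\|w\|_1\le3\sqrt k$. The entries of $Mw$ are $\sigma_1\chi_j/2$ in the first stage, $-\sigma_1\chi_j/2$ in the second, and zero in the third. Consequently,
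$$Mv=0,\qquad M^\top Mw=\tfrac12sn\sigma_1^2\mathbf 1_o,\qquad\langle Mw,\eta\rangle=\frac{\sigma_1}2\sum_{j\in J}(|W_j|-\chi_jW_j').\tag{9}$$

**Part (b): four estimates.** Each of the following holds with probability at least $7/8$, with constants independent of $\epsilon$ and $\alpha$.

*(i) We have $\|Ey\|\le C\sqrt{HL}\|y\|$ for all $2T$-sparse $y$. The factor $L$ can be omitted for $y$ supported on $[k]\cup J\cup\{o\}$.*

Apply Markov's inequality to $\|Q\|_F^2$ and Fact 1 to $G$. The first claim needs a union bound over at most $e^{4TL}$ supports of size $\min\{d,2T\}$. The second involves a single support of size at most $T$.

*(ii) For $y\in\{v,w\}$, we have $\|Xy\|\le C\sqrt H$ and $\|M^\top Xy\|\le CH$.*

Use (i), with a larger constant to reduce its failure probability. Together with $Mv=0$ and $\|Mw\|\le\sqrt H$, it gives the first bound. By (9), it remains to bound $M^\top Ey$. For $y=v$, use (8).

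For $y=w$, the martingale argument behind (8) applies to all rows after the first stage, since $w$ is then known. It also applies to the component $\mathbf 1_o$ in the first stage. The first-stage block of $M$ has norm $R\sqrt n/2$, so the remaining term has norm at most
$$\tfrac12R\sqrt n\,\|E(w-\mathbf 1_o)\|\le CR\sqrt n\sqrt H\sqrt s/\rho\le CH.$$

*(iii) We have $\|Xv\|^2\ge c_2H$ for a universal $c_2>0$.*

Each $\langle x^i,v\rangle$ has conditional density at most $1/\sigma_1$. It therefore lies in $[-\sigma_1/100,\sigma_1/100]$ with probability at most $1/50$. By Markov's inequality, with probability at least $24/25$, at least half of the $t\ge T/4$ values lie outside this interval.

*(iv) We have $|\langle Xv,\eta\rangle|\le C\sigma\sqrt H$ and $\langle Xw,\eta\rangle\ge\sigma\sqrt{sH}/16$.*

The first bound follows from (8). By (9), $\langle Mw,\eta\rangle$ has mean $\frac12\sigma_1s\sigma\sqrt{2n/\pi}\ge\sigma\sqrt{sH}/8$ and variance at most $\sigma^2H$. The numbers $|w_j|$ are deterministic, so applying (8) to each coordinate gives $\mathbb E|\langle Ew,\eta\rangle|\le8\sigma\sqrt{kH}$. Since $s/k\ge\rho/\sqrt k$ is large, the inequalities of Chebyshev and Markov give the second bound.

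**Part (b): no tuning is aligned.** Assume (i)–(iv), which hold together with probability at least $1/2$. For $y\in\{v,w\}$ and any $2T$-sparse $y'$,
$$|\langle Xy,Xy'\rangle|\le\|M^\top Xy\|\|y'\|+\|Xy\|\|Ey'\|\le CH\sqrt L\,\|y'\|.\tag{10}$$

Suppose that round $t+1$ is aligned, and write $\theta^{t+1}=\tau u$ with $\tau>0$ and $\|u\|=1$. Both $u-v$ and $u^*-v$ have norm at most $3\epsilon$, and both are $2T$-sparse by Fact 2. Choose $\epsilon=c/\sqrt L$ so that the right side of (10) is at most $c_2H/2$ for these vectors. Then (ii) and (iii) imply
$$\langle Xv,Xu\rangle\ge c_2H/2,\qquad|\langle Xy,Xu\rangle|+|\langle Xy,Xu^*\rangle|\le CH\quad\text{for }y\in\{v,w\}.$$

The Lasso residual is $\hat\eta=\eta+\alpha Xu^*-\tau Xu$, and $2X^\top\hat\eta=\lambda^t\zeta$. Alignment gives $\zeta_j=1$ on at least three quarters of $A$, so $\langle v,\zeta\rangle\ge\sqrt{k-1}/2\ge\sqrt k/3$. Put $U=\sigma\sqrt H+\alpha H$. Testing the optimality condition against $v$ gives
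$$\lambda^t\sqrt k/6\le\langle Xv,\hat\eta\rangle\le CU-c_2\tau H/2 .$$
Hence $\lambda^t\sqrt k\le CU$ and $\tau H\le CU$. Testing it against $w$ now gives
$$\sigma\sqrt{sH}/16\le\langle Xw,\eta\rangle\le\tfrac12\lambda^t\|w\|_1+C(\alpha+\tau)H\le CU.$$
Together, these show that
$$V\le C_3U\le C_3\big(V/\sqrt\rho+\alpha H\big)$$
for a universal constant $C_3$. With $\alpha=V/(3C_3H)$ and $\rho\ge9C_3^2$, this is a contradiction.

Each round of the third stage is therefore unaligned with probability at least $1/2$. There are at least $T/2$ such rounds, and regret is never negative. Hence
$$\mathbb E\mathcal R(T)\ge\frac T4\cdot\frac{\alpha R\epsilon}{16}\ge\frac{cRV}{\sigma_1^2\sqrt L}.\qquad∎$$
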